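# Localization without mapping for hidden random walks with Gaussian-type steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random walk $\{X_k\}$ on a bounded subset of $\mathbb R^m$ is seen only through $Y_k=f(X_k)+\epsilon_k$. The function $f$, the set, the step kernel and the noise density are all unknown. We assume that the kernel has a regular spectral density with two-sided Gaussian bounds and that the noise density is mildly regular. The function $f$ is bounded, and on one ball it is a $\mathcal C^2$ embedding whose values are separated from those taken elsewhere. From $n$ unlabelled observations we construct an estimator of the position whose mean squared error, up to a rigid motion, exceeds that of the smoother that knows the model by $O(n^{-c})$, for some $c>0$. By contrast, the minimax rate for $f$ is at best logarithmic, even when everything else is known. The proof rests on a Hölder stability theorem for the law of three consecutive observations. We also show that $c$ cannot exceed $5/6$ in dimension one, even with known Gaussian kernel and noise.

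## 1 Introduction

In a hidden Markov model, a Markov chain $\{X_k\}$ is observed through variables $\{Y_k\}$, each of which is a noisy function of the current state. This paper concerns the model

$$Y_k=f(X_k)+\epsilon_k, \tag{1}$$

where $\{X_k\}$ is a random walk on a bounded set $K\subset\mathbb R^m$, the function $f:K\to\mathbb R^\ell$ is unknown, and the noise is i.i.d. In indoor positioning, $K$ is the floor plan, $X_k$ is the position of a device and $Y_k$ lists the signal strengths it receives. Estimating $f$ is called *mapping* and estimating $X_k$ is called *localization*.

Dumont and Le Corff [6] studied (1) with known $K$, known Gaussian noise, and an isotropic kernel known up to scale. They proved that a diffeomorphism $f$ is identifiable up to isometry and gave a consistent estimator. Their motivation was to obtain a map from which positions could then be computed. The published version [7] leaves the rate of this estimator open.

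Later work removed the knowledge of the noise from identifiability results [9, 10] and studied moment methods when the dynamics are known [2]. For finite state spaces, [5] bounds the filtering and smoothing errors by the parameter error, and [14] bounds the parameter error by the error on the law of the observations. For (1), passing through the parameter error cannot give a polynomial rate. Mapping involves a Gaussian deconvolution, and it inherits the logarithmic lower bounds of such problems ([8] and Proposition 3.9 below). We know of no earlier rate of convergence for the positions in this model.

Our main result is that localization has a polynomial rate even though mapping does not. Under assumptions H1–H4 below, Theorem 3.7 gives an estimator of the position whose excess mean squared error, up to a rigid motion, is $O(n^{-c})$. The map, the floor plan, the kernel and the noise density are all unknown and nonparametric. The kernel must be of Gaussian type. Smoothness and injectivity of $f$ are needed only for the points of one ball, whose location is unknown.

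A similar contrast is known in empirical Bayes theory. For independent data with Gaussian noise, the posterior mean of the *signal* $f(X_k)$ is a simple functional of the observed density, and it can be learned with nearly parametric regret [12]. The *position* behaves differently. Theorem 3.8 shows that its minimax regret is at least $n^{-5/6-o(1)}$ in dimension one, even with known Gaussian kernel and noise.

The key step is Theorem 3.1. If two models have $\delta$-close laws for three consecutive observations, then their smoothers are $\delta^c$-close after a rigid motion. The proof first shows that an entire function of the state is determined, with Hölder stability, by its correlations with one observation. It then builds a linear map between the kernel spaces of the two models. This map nearly preserves identities between products, which forces it to be close to composition with a rigid motion.

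Several ingredients are borrowed. The use of three observations and of observable operators comes from [1, 11, 16]. Working near the zero frequency to handle unknown noise is an idea of [9]. The spectral truncation is the one used in quantitative Runge approximation [15], and Lemma 3.5 is an elementary relative of the rigidity estimates of [13].

The results have three limitations. The exponent $c$ is not explicit and is not shown to match the lower bound. The Gaussian kernel used in [6] is covered, but the exponential kernel used in [7] is not. We make no claim about computational cost.

Section 2 gives the assumptions and the estimator. Section 3 contains the stability theorem, the rate of convergence and the lower bounds. Section 4 proves the intermediate results, and the appendices prove the lower bounds.

## 2 Model and definitions

Fix integers $m,\ell\ge1$ and numbers $R\ge1$, $A\ge2$. A model is a tuple $\theta=(K,\mu,q,f,\varphi)$. Here $\mu$ is a probability measure on a Borel set $K\subset\mathbb R^m$, $q$ is an even function on $\mathbb R^m$, $f:K\to\mathbb R^\ell$ is measurable, and $\varphi$ is a probability density on $\mathbb R^\ell$. Set

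$$D(x)=\int q(x-x')\,\mu(dx'),\qquad Z=\int D\,d\mu,\qquad Q(x,dx')=\frac{q(x-x')}{D(x)}\,\mu(dx').$$

The chain $\{X_k\}_{k\in\mathbb Z}$ is stationary and reversible, with transition kernel $Q$ and marginal law $Z^{-1}D\mu$. The observations are given by (1), where the $\epsilon_k$ are i.i.d. with density $\varphi$ and independent of the chain. Let $\Theta$ be the set of models satisfying the following assumptions.

**H1** $|x|\le R$ and $|f(x)|\le A$ for all $x\in K$.

**H2** There is a ball $\mathsf B\subset K$ of radius $1/A$ such that:

- (i) the restriction of $\mu$ to $\mathsf B$ has a Lebesgue density with values in $[1/A,A]$;
- (ii) $f$ is $\mathcal C^2$ on $\mathsf B$, with first and second derivatives bounded by $A$;
- (iii) $|f(x)-f(x')|\ge|x-x'|/A$ for all $x\in\mathsf B$ and $x'\in K$.

**H3** $q\ge0$ on $\mathbb R^m$, and $q(x)\ge1/A$ for $|x|\le3R$. Moreover $q(x)=\int e^{i\eta\cdot x}\,\widehat q(\eta)\,d\eta$, where $\widehat q$ is an even $\mathcal C^1$ probability density with identity covariance matrix, and

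$$A^{-1}e^{-A|\eta|^2}\le\widehat q(\eta)\le Ae^{-|\eta|^2/A},\qquad \int|\nabla\widehat q\,|^2/\widehat q\le A .$$

**H4** $\varphi\le A$, $\int|y|\varphi(y)\,dy\le A$, and $\|\varphi(\cdot+v)-\varphi\|_1\le A|v|$ for all $v$.

*Remark 2.1.* The covariance condition in H3 fixes the linear coordinates on $\mathbb R^m$ up to orthogonal maps. For an isotropic kernel it only fixes the unit of length. For large $A$, H3 holds for $q(x)=e^{-|x|^2/2}$. It also holds for mixtures of the kernels $e^{-x^T\Sigma x/2}$ when $\Sigma$ has mean $I$ and eigenvalues in a compact subset of $(0,\infty)$. Assumption H4 allows Gaussian, Laplace and uniform noise.

*Remark 2.2.* In [6], $\mu$ is uniform on $K$. With the Gaussian kernel and a $\mathcal C^2$ diffeomorphism $f$, that model belongs to $\Theta$ for suitable $R$ and $A$, once lengths are measured in units of its scale parameter.

Throughout, $C$ and $c$ denote positive constants that depend only on $m,\ell,R,A$ and may change from line to line. Let $\mathcal I$ be the group of rigid motions of $\mathbb R^m$, reflections included. Let $p_\theta$ be the density of $(Y_0,Y_1,Y_2)$. Define the smoothers

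$$\bar x^L_\theta=\mathbb E_\theta[X_0\mid Y_{-L:L}],\qquad \bar x^\infty_\theta=\mathbb E_\theta[X_0\mid Y_k,\ k\in\mathbb Z].$$

We view $\bar x^L_\theta$ as a function of the window $Y_{-L:L}$, equal to $0$ where the density of the window vanishes.

The kernel $Q$ has a density between $1/A$ and $A$ with respect to $\mu$. Conditionally on the observations, the chain is therefore Markov in both time directions, with kernels that contract total variation by the factor $\rho=1-A^{-2}$ [4, Section 4.3]. Applying this at each end of the window gives, almost surely,

$$|\bar x^L_\theta-\bar x^\infty_\theta|\le C\rho^L. \tag{2}$$

**The regret.** Let $L_n=\lceil\ln^2n\rceil$, and let $(\widetilde X,\widetilde Y)$ be an independent copy of $(X,Y)$. A localization rule $\widehat x$ is a measurable function of the training sample $Y_{1:n}$ and of the window $\widetilde Y_{-L_n:L_n}$. Its regret is

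$$\mathcal R_n(\widehat x,\theta)=\mathbb E_\theta\Big[\inf_{S\in\mathcal I}\mathbb E_\theta\big[|S\widehat x-\widetilde X_0|^2\,\big|\,Y_{1:n}\big]\Big]-\mathbb E_\theta|\bar x^\infty_\theta-X_0|^2 .$$

The motion $S$ is unavoidable, since the observations do not determine a frame of reference. It may not depend on the new trajectory. Evaluating the smoothers on $\widetilde Y$, orthogonality gives

$$\mathcal R_n(\widehat x,\theta)=\mathbb E_\theta\Big[\inf_{S\in\mathcal I}\mathbb E_\theta\big[|S\widehat x-\bar x^{L_n}_\theta|^2\,\big|\,Y_{1:n}\big]\Big]+\mathbb E_\theta|\bar x^{L_n}_\theta-\bar x^\infty_\theta|^2. \tag{3}$$

**The estimator.** Let $\widetilde p_n$ be the histogram of the triples $(Y_k,Y_{k+1},Y_{k+2})$, $1\le k\le n-2$, on a cubic grid of mesh $n^{-1/(6\ell+2)}$. Fix a sequence in $\Theta$ whose densities are $L^1$-dense in $\{p_\theta:\theta\in\Theta\}$. Let $\widehat\theta_n$ be its first term such that

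$$\|p_{\widehat\theta_n}-\widetilde p_n\|_1\le\inf_{\theta\in\Theta}\|p_\theta-\widetilde p_n\|_1+1/n .$$

Our rule $\widehat x_n$ is the smoother $\bar x^{L_n}_{\widehat\theta_n}$, evaluated on $\widetilde Y$.

## 3 Main results

### 3.1 Stability

**Theorem 3.1.** *Let $\theta$ and $\theta'$ satisfy H1–H4, and let $\delta>0$ be such that $\|p_\theta-p_{\theta'}\|_1\le\delta$. There exists $S\in\mathcal I$ such that, for every $L\ge0$,*

$$\mathbb E_\theta\big|\bar x^L_\theta-S\bar x^L_{\theta'}\big|^2\le C(L+1)\,\delta^{c}.$$

*Proof.* The intermediate results are proved in Section 4. We may assume that $\delta$ is smaller than a fixed constant, since otherwise the identity will do for $S$. Write $a\approx b$ when $a-b$ has norm at most $C\delta^c$. Primes mark the objects attached to $\theta'$.

The starting point is an observability inequality. Let $\mathcal E_M$ be the set of entire functions $u$ on $\mathbb C^m$ that are real on $\mathbb R^m$ and satisfy $|u(\zeta)|\le Me^{M|\zeta|^2}$.

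**Proposition 3.2.** *Assume H1, H2 and H4. For all $u\in\mathcal E_M$ and all measurable $w:K\to[1,A]$,*

$$\sup_{|x|\le2R}|u(x)|\le C\,\Big\|\int u(x)w(x)\,\varphi(\cdot-f(x))\,\mu(dx)\Big\|_2^{\,c},$$

*where the constants may also depend on $M$.*

Let $\mathcal H$ be the Hilbert space of real functions $u(t)=\int e^{i\eta\cdot t}\,\widehat u(\eta)\,d\eta$ with $\|u\|^2=\int|\widehat u|^2/\widehat q<\infty$. Write $q_x=q(\cdot-x)$, and let $t_i$ denote the $i$-th coordinate function. By H3,

$$\langle u,q_x\rangle=u(x),\quad\|q_x\|=1,\quad\|q_x-q_{x'}\|\le|x-x'|,\quad\|t_iq_x\|\le\sqrt A+|x|. \tag{4}$$

The upper bound on $\widehat q$ gives $|u(\zeta)|\le C\|u\|e^{C|\zeta|^2}$ on $\mathbb C^m$. Proposition 3.2 therefore applies to elements of $\mathcal H$ of bounded norm, to products of two of them, and to differences of such products.

Define

$$\omega=\frac D{\sqrt Z}\in\mathcal H,\qquad \pi_y(dx)=\frac{\varphi(y-f(x))}{D(x)}\,\mu(dx),\qquad T(u)(y)=\int u\,d\pi_y .$$

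Note that $1/A\le D\le1$ on $\{|x|\le2R\}$, and that $\|T(u)\|_2\le C\sup_K|u|$. Define the bounded operator $V:L^2(\mathbb R^\ell)\to\mathcal H$ through its adjoint,

$$V^*u=Z^{-1/2}\int u(x)\,\varphi(\cdot-f(x))\,\mu(dx).$$

Writing out the law of the chain gives, for $\psi,\chi\in L^2(\mathbb R^\ell)$,

$$\begin{gathered}\mathbb E_\theta[\psi(Y_0)]=\langle V\psi,\omega\rangle,\qquad \mathbb E_\theta[\psi(Y_0)\chi(Y_1)]=\langle V\psi,V\chi\rangle,\\ \iint\psi(y_0)\,p_\theta(y_0,\cdot,y_2)\,\chi(y_2)\,dy_0\,dy_2=T(V\psi\cdot V\chi).\end{gathered} \tag{5}$$

These identities allow us to transfer functions from one model to the other.

**Lemma 3.3.** *There is a linear map $U:\mathcal H\to\mathcal H'$ with $\|U\|\le C$ and the following properties, where $\xi_x=U^*q'_x$.*

- *(i) $T(uv)\approx T'(Uu\cdot Uv)$ in $L^2(\mathbb R^\ell)$, for all $u,v$ in the unit ball of $\mathcal H$.*
- *(ii) $\langle\xi_x,\xi_{x'}\rangle\approx q'(x-x')$ and $\langle\xi_x,\omega\rangle\approx\omega'(x)$, for $|x|,|x'|\le2R$.*

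The next two lemmas show that $U$ is nearly composition with a rigid motion.

**Lemma 3.4.** *For every $|x|\le2R$ there is $b_x\in\mathbb R^m$ such that $|b_x|\le C$ and $\xi_x\approx q_{b_x}$ in $\mathcal H$.*

**Lemma 3.5.** *There is $S\in\mathcal I$ with $|S0|\le C$ such that $b_x\approx Sx$ for all $|x|\le R$.*

By these lemmas and (4), $Uu(x)=\langle u,\xi_x\rangle\approx u(Sx)$ for $x\in K'$ and $\|u\|\le1$. Replace the hidden chain of $\theta'$ by its image under $S$. The law of the observations is unchanged, the smoother becomes $S\bar x^L_{\theta'}$, and $K'$ stays in a ball of radius $C$. Lemma 3.3 now gives, with $\delta_1=C\delta^c$,

$$\|T(uv)-T'(uv)\|_1\le\delta_1\|u\|\|v\|,\qquad \sup_{K'-K'}|q-q'|\le\delta_1,\qquad \sup_{K'}|\omega-\omega'|\le\delta_1. \tag{6}$$

To pass from $L^2$ to $L^1$ we used the first moment bound in H4. For $F=T(uv)-T'(uv)$ with $\|u\|,\|v\|\le1$, it gives $\|F\|_1\le Cr^{\ell/2}\|F\|_2+C/r$ for every $r\ge1$.

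It remains to compare the smoothers. Let $1\le j\le N$, and let $h$ be either the constant $1$ or a coordinate function. For $y=y_{1:N}$, set

$$F_h(y)=\int h(x_j)\,\omega(x_1)\prod_{i<N}q(x_i-x_{i+1})\;\omega(x_N)\prod_{i\le N}\pi_{y_i}(dx_i).$$

Then $F_1$ is the density of $Y_{1:N}$, and $F_h/F_1=\mathbb E_\theta[h(X_j)\mid Y_{1:N}=y]$. Let $\widetilde F_h$ be the same integral with $\pi'$ in place of $\pi$, but with $q$ and $\omega$ unchanged. We may assume that $N\delta_1\le1$. Since $q'$ and $\omega'$ are bounded below on the relevant sets, (6) shows that the integrands of $\widetilde F_h$ and $F'_h$ have ratio $1+O(N\delta_1)$. Hence $\|\widetilde F_h-F'_h\|_1\le CN\delta_1$.

Put $h_j=h$, and $h_i=1$ for $i\ne j$. Define $u_1=v_N=\omega$ and

$$u_{i+1}=\int q_x\,(h_iu_i)(x)\,\pi'_{y_i}(dx),\qquad v_{i-1}=\int q_x\,(h_iv_i)(x)\,\pi_{y_i}(dx).$$

Replacing $\pi$ by $\pi'$ one factor at a time gives

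$$F_h-\widetilde F_h=\sum_{i=1}^N\int h_iu_iv_i\,d(\pi_{y_i}-\pi'_{y_i}). \tag{7}$$

The function $u_i$ depends only on $y_{1:i-1}$, and $v_i$ only on $y_{i+1:N}$. Both are mixtures of the functions $q_x$. Let $\bar u_i$ and $\bar v_i$ be the masses of the mixing measures when $h=1$. By (4), $\|h_iu_i\|\le C\bar u_i$ and $\|v_i\|\le C\bar v_i$.

We have $\int\pi_y\,dy=\mu/D$ and $\int q_x\,(\omega/D)(x)\,\mu(dx)=\omega$. By induction, $\int\bar v_i\,dy_{i+1:N}=Z^{-1/2}$. The same identities for $\theta'$, together with (6), give $\int\bar u_i\,dy_{1:i-1}\le C(1+C\delta_1)^N\le C$. So each term of (7) has $L^1$ norm at most $C\delta_1$, and

$$\|F_h-F'_h\|_1\le CN\delta_1 .$$

Take $N=2L+1$ and $j=L+1$. Both smoothers are bounded. For each coordinate $h$, their difference multiplied by $F_1$ is therefore at most $|F_h-F_h'|+C|F_1-F_1'|$ in modulus. Integrating bounds the mean distance between the smoothers by $CN\delta_1$. By boundedness, the same bound holds for the mean squared distance. $\square$

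*Remark 3.6.* If $p_\theta=p_{\theta'}$, let $\delta\to0$ along a sequence for which $S$ converges. Then (6) holds with $\delta_1=0$, and $q=q'$ by analyticity. Since $\mathcal H$ is dense in the continuous functions on any ball, the measures $\pi_y(dx)\,dy$ and $\pi'_y(dx)\,dy$ coincide. As $\omega=\omega'$, this gives $\mu=\mu'$, and then $f-f'$ is constant $\mu$-almost everywhere. Thus three consecutive observations identify the model within $\Theta$, up to a rigid motion and a constant exchanged between $f$ and the noise.

### 3.2 Rate of convergence

**Theorem 3.7.** *Let $\Theta$ be the class defined by H1–H4. There are $C,c>0$, depending only on $m,\ell,R,A$, such that for all $n\ge3$,*

$$\sup_{\theta\in\Theta}\mathcal R_n(\widehat x_n,\theta)\le Cn^{-c}.$$

*Proof.* Let $\Delta=n^{-1/(6\ell+2)}$ be the mesh of the histogram. By H4, the bias of $\widetilde p_n$ is at most $C\Delta$ in $L^1$. The cells that do not meet the ball of radius $1/\Delta$ have total probability at most $C\Delta$, and there are at most $C\Delta^{-6\ell}$ other cells.

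Since $Q\ge\mu/A$, the chain is uniformly geometrically mixing. The empirical frequency of a cell of probability $P$ thus has variance at most $CP/n$. The Cauchy–Schwarz inequality gives

$$\mathbb E_\theta\|\widetilde p_n-p_\theta\|_1\le C\Delta+C(\Delta^{-6\ell}/n)^{1/2}\le C\Delta .$$

It follows that $\mathbb E_\theta\|p_{\widehat\theta_n}-p_\theta\|_1\le C\Delta$. Apply Theorem 3.1 conditionally on $Y_{1:n}$, with $\theta'=\widehat\theta_n$. By (2), (3) and Jensen's inequality, the regret is at most $CL_n\Delta^c+C\rho^{2L_n}$. $\square$

Theorem 3.1 applies equally to any other estimator in $\Theta$ whose density $p_\theta$ converges in $L^1$ at a polynomial rate.

### 3.3 Lower bounds

The regret cannot be nearly parametric over $\Theta$, and the obstruction does not come from estimating the noise or the kernel.

**Theorem 3.8.** *Let $m=\ell=1$, $R\ge5$, and let $A$ be large enough. Let $\Theta_G\subset\Theta$ consist of the models with $q(x)=e^{-x^2/2}$ and standard Gaussian noise. For every $\kappa>5/6$ and all large $n$,*

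$$\inf_{\widehat x}\sup_{\theta\in\Theta_G}\mathcal R_n(\widehat x,\theta)\ge n^{-\kappa}.$$

The proof, in Appendix A, uses two models that differ only in $f$. Their common measure $\mu$ has atoms, so the theorem makes no claim about the subclass where $\mu$ is uniform.

The last statement confirms that Theorem 3.7 cannot be obtained by estimating the map accurately. It is a bound of the usual deconvolution type, and we do not optimize the power of the logarithm.

**Proposition 3.9.** *Let $\ell=m$, let $\mu$ be uniform on the unit ball, let $q(x)=e^{-|x|^2/2}$, and let the noise be standard Gaussian. For an integer $s\ge2$, let $\mathcal F$ be the set of maps $\mathrm{id}+g$ such that the differentials of $g$ of orders $0,\dots,s$ have norm at most $1/2$. There is $c_s>0$ such that, for large $n$,*

$$\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E_f\inf_{\mathsf O\ \mathrm{orthogonal}}\|\widehat f-f\circ\mathsf O\|_\infty\ge c_s(\ln n)^{-2s}.$$

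All these models belong to $\Theta$ when $A$ is large. The proof is in Appendix B.

## 4 Proofs

### 4.1 Proof of Proposition 3.2

We use two classical inequalities [3]. If $P$ is a real polynomial of degree at most $J$ with $|P|\le1$ on $[-1,1]$, then $|P(t)|\le(2|t|)^J$ for $|t|\ge1$ (Chebyshev), and $|P'(0)|\le J$ (Bernstein).

The main point is that a polynomial of degree $J$ in the state is detected by a polynomial of degree $O(J)$ in the signal. This linear growth of the degree is what produces a Hölder bound.

**Lemma 4.1.** *Assume H1 and H2. There is an integer $C_0\ge1$ such that, for all $J\ge1$, all real polynomials $P$ on $\mathbb R^m$ of degree at most $J$, and all measurable $w:K\to[1,A]$,*

$$\sup_{|x|\le2R}|P(x)|\le e^{CJ}\max_{k\in\mathbb N^\ell,\ |k|\le C_0J}\Big|\int f^kPw\,d\mu\Big| .$$

*Proof.* Let $x_\circ$ be the centre of $\mathsf B$ and $4r$ its radius. Set $W(x)=e^{-J|x-x_\circ|^2/r^2}$ and $G=PW$. We may normalize $P$ so that $G(x_0)=1=\max_{\mathbb R^m}|G|$ for some $x_0$. Then $|P|\le1/W\le e^{CJ}$ on $\{|x|\le2R\}$. It suffices to find one moment of modulus at least $e^{-CJ}$.

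*Location and width of the peak.* Let $P_*$ be the maximum of $|P|$ on $\{|x-x_\circ|\le r\}$, so that $P_*\le e^J$. If $|x-x_\circ|=tr$ with $t\ge2$, Chebyshev's inequality gives $|G(x)|\le(2te^{-t^2})^JP_*<1$. Hence $|x_0-x_\circ|\le2r$.

On $\{|x-x_\circ|\le8r\}$ we have $|P|\le e^{64J}$. By Cauchy's estimates, a Taylor polynomial $W_1$ of $W$ of degree at most $CJ$ satisfies $|W-W_1|+|\nabla(W-W_1)|\le e^{-64J}$ on this ball. In particular $|PW_1|\le2$ there. Bernstein's inequality, applied on segments, gives $|\nabla(PW_1)|\le CJ$ and $|\nabla P|\le CJe^{64J}$ on $\mathsf B$. Therefore $|\nabla G|\le CJ$ on $\mathsf B$.

*Expressing the weight through the signal.* Let $z_0=f(x_0)$. By H2(iii), the smallest singular value of the differential $df(x_0)$ is at least $1/A$. So there is $v\in\mathbb R^\ell$ with $|v|\le C$ and $df(x_0)^Tv=2(x_0-x_\circ)/r^2$. For $x\in K$,

$$r^{-2}|x-x_\circ|^2=r^{-2}|x_0-x_\circ|^2+v\cdot(f(x)-z_0)+O(|x-x_0|^2).$$

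This follows from H2(ii) inside $\mathsf B$, and from boundedness outside $\mathsf B$, where $|x-x_0|\ge2r$. Also, $|f(x)-z_0|$ is comparable to $|x-x_0|$ on $K$. Define

$$\Gamma(z)=r^{-2}|x_0-x_\circ|^2+v\cdot(z-z_0)+C_1|z-z_0|^2 .$$

For $C_1$ large enough, $0\le\Gamma(f(x))-r^{-2}|x-x_\circ|^2\le C|x-x_0|^2$ on $K$. The function $G_1=Pe^{-J\Gamma(f)}$ thus satisfies $|G_1|\le1$ on $K$, and $G_1\ge1/2$ on a ball $\{|x-x_0|\le c_1/J\}\subset\mathsf B$.

*Isolating the peak.* Let $\chi(z)=\prod_{i\le\ell}(\sin z_i/z_i)^{2m}$, so that $\chi(0)=1$ and $0\le\chi(z)\le C|z|^{-2m}$. For $B\ge1$, set

$$\psi(z)=e^{-J\Gamma(z)}\,\chi\big(BJ(z-z_0)\big).$$

In $\int P\,\psi(f)\,w\,d\mu$, the ball $\{|x-x_0|\le c_1/J\}$ contributes at least $c(BJ)^{-m}$. By H2(i) and H2(iii), the rest of $K$ contributes in modulus at most

$$C(BJ)^{-2m}\Big(1+\int_{|x|>c_1/J}|x|^{-2m}dx\Big)\le CB^{-2m}J^{-m}.$$

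These constants do not depend on $B$. Fixing $B$ large gives $\int P\,\psi(f)\,w\,d\mu\ge c_2J^{-m}$.

The entire function $\psi$ is bounded by $e^{CJ}$ on the polydisc of radius $2A$. Its Taylor coefficients therefore satisfy $|a_k|\le e^{CJ}(2A)^{-|k|}$. As $|f^k|\le A^{|k|}$, the terms with $|k|>C_0J$ contribute at most $e^{CJ}\sum_{|k|>C_0J}2^{-|k|}$ to the integral. This is less than $c_2J^{-m}/2$ when $C_0$ is large. Since $\sum_k|a_k|\le e^{CJ}$, one of the remaining moments has modulus at least $e^{-CJ}$. $\square$

We now prove the proposition. Let $\sigma$ be the image of the signed measure $uw\mu$ under $f$, and let $\tau=\|\sigma*\varphi\|_2$. The measure $\sigma$ has total variation at most $C$ and is carried by $\{|z|\le A\}$.

By H4, the characteristic function of the noise has modulus at least $1/2$ on the ball of radius $1/(2A)$. By Plancherel's theorem, the Fourier transform of $\sigma$ has $L^2$ norm at most $C\tau$ on this ball.

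Let $N=C_0J$. On the same ball, this transform is within $C^N/(2N)!$ of its Taylor polynomial of degree $2N$. The coefficients of a polynomial of degree $2N$ are at most $C^N$ times its $L^2$ norm on the ball, as one sees by expanding in Legendre polynomials on an inscribed cube. Hence, for $|k|\le N$,

$$\Big|\int f^kuw\,d\mu\Big|\le C^NN!\Big(\tau+\frac1{(2N)!}\Big)\le e^{CJ}\big(J^{C_0J}\tau+J^{-J}\big).$$

By Cauchy's estimates at radius $4R\sqrt J$, the Taylor polynomial $P$ of $u$ of degree $J$ satisfies $|u-P|\le e^{CJ}J^{-J/2}$ on $\{|x|\le2R\}$. Applying Lemma 4.1 to $P$ gives

$$\sup_{|x|\le2R}|u(x)|\le e^{CJ}\big(J^{C_0J}\tau+J^{-J/2}\big)\qquad\text{for all }J\ge1 .$$

For small $\tau>0$, take the largest $J$ with $J^{(C_0+1)J}\tau\le1$. The right side is then at most $CJ^{-J/4}\le C\tau^c$. If $\tau=0$, let $J\to\infty$. If $\tau$ is not small, the bound is trivial. $\square$

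### 4.2 Proofs of the stability lemmas

*Proof of Lemma 3.3.* The densities of one, two and three consecutive observations are bounded. Between the two models, they therefore differ by at most $C\sqrt\delta$ in $L^2$. For $\psi,\chi$ of unit norm, each expression in (5) thus differs from its primed version by at most $C\sqrt\delta$, the last one in $L^2$.

For $\tau\in(0,1]$, let $\Pi_\tau$ be the spectral projection of $VV^*$ on $(\tau^2,\infty)$, and let $W_\tau=V^*(VV^*)^{-1}\Pi_\tau$. Then

$$VW_\tau=\Pi_\tau,\qquad\|W_\tau\|\le1/\tau,\qquad\|V^*(I-\Pi_\tau)\|\le\tau .$$

Proposition 3.2 with $w=1$ gives $|u(x)-\Pi_\tau u(x)|\le C\tau^c\|u\|$ for $|x|\le2R$. Equivalently, $\|q_x-\Pi_\tau q_x\|\le C\tau^c$. The same holds for $\theta'$.

Take $\tau=\delta^{1/8}$ and $U=V'W_\tau$. For $\|u\|,\|v\|\le1$, the comparison of (5) with its primed version gives

$$\|Uu\|^2\le1+C\delta^{1/4},\qquad \|T'(Uu\cdot Uv)-T(\Pi_\tau u\cdot\Pi_\tau v)\|_2\le C\delta^{1/4}.$$

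Since $\Pi_\tau u\cdot\Pi_\tau v\approx uv$ on $K$, this proves (i).

For (ii), we use $W_\tau^*V^*=\Pi_\tau$ to get

$$\|U^*V'-V\|\le\|W_\tau^*(V'^*V'-V^*V)\|+\|(I-\Pi_\tau)V\|\le C\tau .$$

Let $\psi_x=W'_{\sqrt\tau}\,q'_x$. Then $\|\psi_x\|_2\le\tau^{-1/2}$ and $V'\psi_x\approx q'_x$. Hence $\xi_x\approx U^*V'\psi_x\approx V\psi_x$. By (5),

$$\langle\xi_x,\xi_{x'}\rangle\approx\langle V'\psi_x,V'\psi_{x'}\rangle\approx q'(x-x'),\qquad \langle\xi_x,\omega\rangle\approx\langle V'\psi_x,\omega'\rangle\approx\omega'(x).\qquad\square$$

*Proof of Lemma 3.4.* Fix $x$ and write $\Lambda(u)=\langle u,\xi_x\rangle=Uu(x)$. Suppose that $u_1,\dots,u_4\in\mathcal H$ have norms at most $C$ and satisfy $u_1u_2=u_3u_4$. Lemma 3.3(i) gives $T'(Uu_1\,Uu_2-Uu_3\,Uu_4)\approx0$. Proposition 3.2, applied to $\theta'$ with $w=1/D'$, then yields

$$\Lambda(u_1)\Lambda(u_2)\approx\Lambda(u_3)\Lambda(u_4).$$

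We apply this to the identity $\omega\cdot(t_iv)=(t_i\omega)\cdot v$. By (4), $\omega$ and $t_i\omega$ have bounded norms. By Lemma 3.3(ii), $\Lambda(\omega)\approx\omega'(x)\ge1/A$. The vector $b$ with coordinates $b_i=\Lambda(t_i\omega)/\Lambda(\omega)$ is therefore bounded. Whenever $v$ and $t_iv$ belong to $\mathcal H$, we obtain by homogeneity

$$|\Lambda((t_i-b_i)v)|\le C\delta^c\big(\|v\|+\|(t_i-b_i)v\|\big). \tag{8}$$

This extends to complex $v$ by linearity.

Represent $\Lambda$ as $\Lambda(u)=\int\widehat u(\eta)e^{i\eta\cdot b}\lambda(\eta)\,d\eta$, where $\int|\lambda|^2\,\widehat q=\|\xi_x\|^2\le C$. We show that $\lambda$ is nearly constant on the cube $\mathsf C=[-N,N]^m$, for a suitable $N\ge1$. Let $E_i$ denote averaging over the $i$-th variable in $\mathsf C$.

Let $g$ be the complex conjugate of $\lambda-E_i\lambda$ on $\mathsf C$, extended by zero. Its primitive $G$ in the $i$-th variable is supported in $\mathsf C$, and $\|G\|_2\le2N\|g\|_2$. Take $v(t)=\int G(\eta)e^{i\eta\cdot(t-b)}d\eta$. Integration by parts shows that

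$$|\Lambda((t_i-b_i)v)|=\Big|\int g\lambda\Big|=\|g\|_2^2 .$$

By the lower bound on $\widehat q$, both norms on the right of (8) are at most $Ce^{CN^2}\|g\|_2$. Hence $\|\lambda-E_i\lambda\|_{L^2(\mathsf C)}\le C\delta^ce^{CN^2}$. The $E_i$ are contractions, so the mean $\gamma=E_1\cdots E_m\lambda$ satisfies

$$\|\lambda-\gamma\|_{L^2(\mathsf C)}\le C\delta^ce^{CN^2}.$$

Choose $N^2=c'\ln(1/\delta)$, with $c'$ so small that the right side is $\approx0$. Restricting to the unit cube shows that $|\gamma|\le C$. The upper bound on $\widehat q$ gives $\int_{\mathsf C^c}\widehat q\approx0$. By the Cauchy–Schwarz inequality, uniformly in $t\in\mathbb R^m$,

$$|\xi_x(t)-\gamma q(t-b)|=|\Lambda(q_t)-\gamma q(t-b)|\le\int|\lambda-\gamma|\,\widehat q\approx0 .$$

We may replace $\gamma$ by its real part. The function $u_0=\xi_x-\gamma q_b$ then has bounded norm and is uniformly $\approx0$. By Lemma 3.3(i), $T'((Uu_0)^2)\approx T(u_0^2)\approx0$. Proposition 3.2 gives $\Lambda(u_0)\approx0$, and so

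$$\|u_0\|^2=\Lambda(u_0)-\gamma u_0(b)\approx0 .$$

Finally, Lemma 3.3(ii) gives $\gamma^2\approx1$ and $\gamma\,\omega(b)\approx\omega'(x)\ge1/A$. As $\omega\ge0$, we conclude that $\gamma\approx1$. Set $b_x=b$. $\square$

*Proof of Lemma 3.5.* By Lemmas 3.3 and 3.4, there is $r=C\delta^c$ such that

$$|q(b_x-b_y)-q'(x-y)|\le r^4\qquad\text{for }|x|,|y|\le2R .$$

By H3, both kernels satisfy $1-q(v)=|v|^2/2+O(|v|^4)$ and $1-q(v)\ge c\min(|v|^2,1)$. If $|x-y|\le2r$, it follows first that $|b_x-b_y|\le Cr$, and then that

$$|b_x-b_y|^2=|x-y|^2+O(r^4).$$

For $|x|\le R$, let $G_x$ be the matrix with columns $(b_{x+re_i}-b_x)/r$, where $(e_i)$ is the canonical basis. Polarization gives $G_x^TG_x=I+O(r^2)$, and $G_x^T(b_y-b_x)=y-x+O(r^3)$ for $|y-x|\le r$. If $\mathsf O_x$ is the orthogonal polar factor of $G_x$, then

$$b_y=b_x+\mathsf O_x(y-x)+O(r^3)\qquad\text{for }|y-x|\le r .$$

When $|x-x'|\le r/2$, the expansions at $x$ and at $x'$ both hold on a ball of radius $r/2$. Hence $\|\mathsf O_x-\mathsf O_{x'}\|\le Cr^2$. Divide the segment from $0$ to $x$ into $O(1/r)$ steps of length at most $r/2$. All the orthogonal matrices along it are within $Cr$ of $\mathsf O_0$. Summing the increments gives $b_x=b_0+\mathsf O_0x+O(r)$. $\square$

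## A Proof of Theorem 3.8

Choose $\beta\in(0,6)$ with $5/\beta<\kappa$, and let $J$ be the smallest integer with $J^{\beta J}\ge n$. Then $J^J=n^{1/\beta+o(1)}$. Put $\alpha=J^{-5J/2}$ and $L=L_n$. The letter $\Omega$ stands for factors of size $J^{o(J)}$.

**Step 1: a signed measure.** Consider the polynomial given by the Rodrigues formula of Angelesco type

$$H(s)=\frac1{2^J(J-1)!}\,\frac{d^J}{ds^J}\Big[s^{J-1}(1-s)^J(2-s)^J\Big].$$

It has degree $2J-1$, and the moduli of its coefficients sum to at most $C^J$. If $g$ is a polynomial of degree less than $J$ on each of $[0,1]$ and $[1,2]$, integration by parts gives $\int_0^2Hg=-g(0+)$.

Let $g=g_1*g_2$, where $g_1,g_2$ are polynomials restricted to $[0,1]$ whose degrees sum to at most $J-2$. Then $g$ is such a piecewise polynomial. It is continuous, vanishes at $0$ and $2$, and satisfies $g'(0+)=g_1(0)g_2(0)$. By linearity, for every polynomial $P$ of total degree at most $J-2$,

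$$\iint_{[0,1]^2}H(s+s')P(s,s')\,ds\,ds'=0,\qquad\iint_{[0,1]^2}H'(s+s')P(s,s')\,ds\,ds'=P(0,0). \tag{9}$$

We approximate $H$ by an exponential sum. The function $v\mapsto H(J\ln(1+v))(1+v)^{-2J}$ is holomorphic and bounded by $C^JJ^{2J}$ on $\{|v|\le1/2\}$. Let $P_0$ be its Taylor polynomial of degree $3J$, and set

$$H_1(s)=e^{2s}P_0(e^{s/J}-1)=\sum_{k=0}^{3J}a_ke^{x_ks},\qquad x_k=2+k/J .$$

Cauchy's estimates give $\sum|a_k|\le C^JJ^{2J}$, and $|H_1-H|\le C^JJ^{-J}$ for complex $|s|\le11$. The last bound therefore also holds for the derivatives on $[0,10]$.

Define $\sigma=\alpha\sum_ka_ke^{x_k^2}\delta_{x_k}$, where $\delta_x$ is the Dirac mass. Its total variation is at most $\Omega J^{-J/2}$, and

$$\int q_sq_{s'}\,d\sigma=\alpha e^{-(s^2+s'^2)/2}H_1(s+s'),\qquad\int x\,q_sq_{s'}\,d\sigma=\alpha e^{-(s^2+s'^2)/2}H_1'(s+s'). \tag{10}$$

**Step 2: two models.** Let $\nu$ be the sum of $|\sigma|$ and of Lebesgue measure on $[0,1]$, and let $K$ be its support. Let $\lambda$ be the top eigenvalue of $u\mapsto\int q_x\,u(x)\,\nu(dx)$ on $L^2(\nu)$, and let $E$ be the positive eigenfunction with $\int E\,d\nu=1$. Since $q$ is bounded above and below on $K-K$, so are $\lambda$ and $E$.

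Set $\mu=E\nu$, so that $\mu/D=\nu/\lambda$. Define $f_\pm(x)=x$ on $[0,1]$ and $f_\pm(x_k)=\pm2\,\mathrm{sign}(a_k)$. For large $A$ and $n$, the resulting models $\theta_\pm$ belong to $\Theta_G$, and

$$\pi^+_y-\pi^-_y=\lambda^{-1}\Delta(y)\,\sigma,\qquad\Delta(y)=\varphi(y-2)-\varphi(y+2).$$

**Step 3: comparison of the models.** Call a sequence $y$ *moderate* if $|y_i|\le10\sqrt{\ln n}$ for all $i$. For such a sequence and $|z|\le2$, the ratio $\varphi(y_i-z)/\varphi(y_i)$ lies between $1/\Omega$ and $\Omega$.

Use (7) with $\theta=\theta_+$, $\theta'=\theta_-$, $N\le2L+1$ and $y$ moderate. Here $\widetilde F_h=F^-_h$. The mixing measure of $u_i$ is

$$\lambda^{-1}\varphi(y_{i-1}-f_-(s))\,(h_{i-1}u_{i-1})(s)\,\nu(ds)$$

for $i>1$, and $\lambda^{-1}\omega\nu$ for $i=1$. When $h=1$, each $u_i$ is comparable to $\bar u_i$ on $[0,5]$. In all cases $|u_i(\zeta)|\le C\bar u_ie^{|\zeta|^2/2}$ on $\mathbb C$.

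Consequently, the atomic part of the mixing measure has mass at most $\Omega J^{-J/2}\bar u_i$. Its density on $[0,1]$, multiplied by $e^{-s^2/2}$, is an entire function $g_1$ bounded by $\Omega\bar u_i$ on $\{|s|\le\sqrt J\}$. Here we used $\sqrt{J\ln n}=o(J\ln J)$. The same holds for $v_i$, with a function $g_2$.

On $[0,1]^2$, the product $g_1(s)g_2(s')$ is therefore within $\Omega J^{-J/2}\bar u_i\bar v_i$ of its Taylor polynomial of total degree $J-2$. By (9) and (10),

$$\int u_iv_i\,d\sigma=O(\Omega J^{-3J}\bar u_i\bar v_i),\qquad\int x\,u_iv_i\,d\sigma=\alpha\,g_1(0)g_2(0)+O(\Omega J^{-3J}\bar u_i\bar v_i).$$

For $h=1$ we have $\int u_iv_i\,d\pi^+_{y_i}\ge\varphi(y_i)\bar u_i\bar v_i/\Omega$. Each replacement in (7) thus multiplies the integral by $1+O(\Omega J^{-3J})$. Since $N\le\Omega$,

$$F^-_1(y)/F^+_1(y)=1+O(\Omega J^{-3J}). \tag{11}$$

Now take $h(x)=x$, $N=2L+1$ and $j=L+1$. Writing $\bar x_\pm=\bar x^L_{\theta_\pm}$, we get

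$$\bar x_+-\bar x_-=\alpha\,\Delta(y_j)\,\frac{g_1(0)g_2(0)}{\lambda F_1^+(y)}+O(\Omega J^{-3J}), \tag{12}$$

where $g_1,g_2$ are the functions attached to $i=j$. In particular $|\bar x_+-\bar x_-|\le\Omega\alpha$.

If $|y_{j-1}|,|y_j|,|y_{j+1}|\le2$, then $g_1(0)g_2(0)$ and $F_1^+(y)$ are both comparable to $\bar u_j\bar v_j$. So (12) is at least $c\alpha$ when moreover $y_j\in[1,2]$, and at most $-c\alpha$ when $y_j\in[-2,-1]$. Both events have probability at least $c$.

Let $\mathsf P$ be the law of the window under $\theta_+$, restricted to moderate sequences. We claim that

$$\inf_{S\in\mathcal I}\int|\bar x_+-S\bar x_-|^2\,d\mathsf P\ge c\alpha^2. \tag{13}$$

For translations, this follows from the two events above. For reflections, $\bar x_+-S\bar x_-$ equals $2\bar x_+$ plus a constant plus $o(1)$. Since the atoms have vanishing mass, $\mathrm{Cov}(\bar x_+,Y_0)=\mathrm{Cov}(X_0,f_+(X_0))\ge c$. Hence $\mathrm{Var}(\bar x_+)\ge c$. As $\bar x_+$ is bounded and $\mathsf P$ has mass $1-o(1)$, this proves (13).

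**Step 4: testing.** Let $\Lambda_k$ be the ratio of the conditional densities of $Y_k$ given $Y_{1:k-1}$, under $\theta_-$ and under $\theta_+$. On moderate sequences, the contraction recalled in Section 2 shows that keeping only the last $L$ observations changes each conditional density by a factor $1+O(\Omega\rho^L)$. By (11), $\Lambda_k=1+O(\Omega J^{-3J})$ on such sequences.

In general $|\ln\Lambda_k|\le C(1+|Y_k|)$, and $Y_{1:n}$ is moderate with probability at least $1-n^{-10}$. The Kullback–Leibler divergence between the two laws of $Y_{1:n}$ is therefore

$$\sum_{k\le n}\mathbb E_{\theta_+}[\Lambda_k-1-\ln\Lambda_k]\le n\,\Omega J^{-6J}+Cn^{-4}\longrightarrow0 .$$

Fix a rule and a value of the training sample. By (11), the law of the window under $\theta_-$ dominates $\mathsf P/2$. By the triangle inequality and (13), the two infima in (3), for $\theta_+$ and for $\theta_-$, sum to at least $c\alpha^2$. Integrate against the minimum of the two training laws, which has mass $1-o(1)$. One of the two regrets is then at least $c\alpha^2=n^{-5/\beta+o(1)}$. $\square$

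## B Proof of Proposition 3.9

Let $J=\lceil\ln n\rceil$. Let $N\le CJ^{2m}$ be the number of pairs $(k,k')$ of multi-indices in $\mathbb N^m$ with $|k|,|k'|\le J$. Choose $N+1$ disjoint balls in $\{|x|\le1/2\}$, with centres $x_i$ and radius $r$ of order $J^{-2}$. Fix a nonzero smooth $\chi:\mathbb R^m\to\mathbb R^m$ supported in the unit ball. For $\max_i|a_i|=1$, set

$$g_a=c_s\,r^s\sum_ia_i\,\chi\big((\cdot-x_i)/r\big),\qquad f_\pm=\mathrm{id}\pm g_a .$$

For small $c_s$, both maps belong to $\mathcal F$. The $N$ quantities

$$\int x^{k'}\big(f_+^k-f_-^k\big)(x)\,e^{-|x|^2}\,\frac{\mu(dx)}{D(x)}$$

are continuous odd functions of $a$. By the Borsuk–Ulam theorem, they all vanish for some $a$.

For $t,t'\in K$, the function $q_tq_{t'}$ is a bounded multiple of $e^{-|x|^2}e^{x\cdot(t+t')}$. Expand the last exponential in powers of $x$. Expand also $\varphi(y-z)=\varphi(y)\sum_k\mathrm{He}_k(y)z^k/k!$, where the Hermite polynomials satisfy $\int\varphi\,|\mathrm{He}_k|\le\sqrt{k!}$. The terms with $|k|,|k'|\le J$ cancel, so

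$$\|T_+(q_tq_{t'})-T_-(q_tq_{t'})\|_1\le C^J/\sqrt{J!}=o(1/n).$$

By (7), used with $n$ observations and $h=1$, the two laws of $Y_{1:n}$ are at total variation distance $o(1)$.

Let $\mathsf O$ be orthogonal. Evaluating on the unit sphere gives $\|f_+\circ\mathsf O-f_-\|_\infty\ge\|\mathsf O-I\|$. Since $f_+$ is $3/2$-Lipschitz, the same norm is also at least $2\|g_a\|_\infty-\tfrac32\|\mathsf O-I\|$. It is therefore at least $\tfrac45\|g_a\|_\infty$, which is of order $(\ln n)^{-2s}$. Le Cam's two-point argument concludes the proof. $\square$
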